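\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\girth}{girth}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title{Low-Rank plus Sparse Decomposition of Covariance Matrices: Exact Recovery\\ and the Girth of the Sparse Part}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks when minimizing $\|MM^T-\Sigma\|_1$ over $n$-by-$k$ matrices $M$ recovers a decomposition $\Sigma=L_0+S_0$ into a low-rank and a sparse part, whatever the size of the entries of $S_0$. For a nonsymmetric factorization, it is known that no nonempty sparsity pattern has this property. We view the pattern as a graph on the assets of a portfolio and show, under an incoherence condition, that $L_0$ is a global minimizer for all values on the pattern if and only if the graph has no cycle of length at most $k+2$. If $k$ is the rank $k_0$ of $L_0$, the minimizer is then unique and stable. If $k>k_0$, local optimality is governed in the same way by the cycles of length at most $k-k_0+2$. The proof rests on an extension of the triangle-free Motzkin--Straus inequality to every rank: a positive semidefinite matrix of rank $k$ has at most half of its entrywise $\ell^1$ mass on a graph of girth at least $k+3$.
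\end{abstract}

\section{Introduction}

We determine which sparsity patterns can be removed exactly from a covariance matrix $\Sigma$ by solving
\begin{equation}\label{eq:pb}
\min_{M\in\R^{n\times k}}\|MM^T-\Sigma\|_1,\qquad \|X\|_1:=\sum_{i,j}|X_{ij}|.
\end{equation}
This is the objective that Baes, Herrera, Neufeld, and Ruyssen \cite{BHNR} minimize through a neural network parametrization of $M$. They read $MM^T$ as the contribution of $k$ economic factors, and the residual as a list of abnormally correlated pairs of assets. They bound the time needed to approach a stationary point of a smoothed version of \eqref{eq:pb}, and test recovery numerically.

Suppose that $\Sigma=L_0+S_0$, with $L_0$ positive semidefinite of rank $k_0\le k$ and $S_0$ sparse. The danger in \eqref{eq:pb} is that columns of $M$ are spent on $S_0$. Two examples show that the outcome depends on how the abnormal pairs are arranged. If $S_0$ has the value $t>0$ on the single pair $\{1,2\}$, the column $\sqrt t(e_1+e_2)$ removes $2t$ from the residual but adds $2t$ on its diagonal, and gains nothing. If $S_0$ has the value $t$ on the three pairs of a triangle, the column $\sqrt t(e_1+e_2+e_3)$ removes $6t$ and adds only $3t$. Which arrangements of pairs can $k$ columns absorb at a profit?

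The question does not arise for Principal Component Pursuit, whose exact recovery guarantees \cite{CLMW,CSPW,HKZ} do not depend on the size of the outliers. Less is known for factorized $\ell^1$ objectives. Fattahi and Sojoudi \cite{FS} prove global recovery in rank one, for a positive factor, with a sign constraint and a regularizer that penalizes large factors. Ma and Fattahi \cite{MF} show that, when $k>k_0$, one positive diagonal outlier prevents $L_0$ from being a local minimizer. The closest work is that of Gong, Lai, and Ma \cite{GLM} on the nonsymmetric loss $\|XY^T-\Sigma\|_1$ with a random support. They prove that the true factorizations with factors of rank $k_0$ are sharp local minima if $k=k_0$ and strict saddles if $k>k_0$. They also point out \cite[Remark~1]{GLM} that global optimality fails, for suitable values, on \emph{every} nonempty support.

We show that the symmetric problem behaves differently, and we characterize the supports on which global or local optimality holds for all values. The criterion is the girth of the support, that is, the length of its shortest cycle. It comes from an inequality for Gram matrices whose rank-one case is the triangle-free case of the theorem of Motzkin and Straus \cite{MS}. Matrix versions of that theorem have been studied for sums of squared entries, with constants involving the clique number \cite{CSZ}. We are not aware of an earlier version that relates the rank to the girth.

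In Section~\ref{sec:main}, we state the characterization (Theorem~\ref{thm:main}) and the inequality (Theorem~\ref{thm:ineq}). We also show that a larger weight on the diagonal removes the obstruction. In Section~\ref{sec:models}, we apply these results to random data, including the synthetic model of \cite{BHNR}. The proofs are in Section~\ref{sec:proof}.

\section{Exact recovery and its girth threshold}\label{sec:main}

Let $\cL_k$ be the set of $n$-by-$n$ positive semidefinite matrices of rank at most $k$. Problem \eqref{eq:pb} consists in minimizing
\[
\Phi(L):=\|\Sigma-L\|_1,\qquad \Sigma=L_0+S_0,
\]
over $L\in\cL_k$. As in \cite{BHNR}, the input $\Sigma$ is symmetric but may be indefinite.

A \emph{graph} $G$ is a symmetric set of pairs $(i,j)\in\{1,\dots,n\}^2$, and we write $i\sim j$ for $(i,j)\in G$. A loop $(i,i)$ counts as a cycle of length $1$. All other cycles have length at least $3$, and a forest has infinite girth. We set $N[i]:=\{i\}\cup\{j:j\sim i\}$ and $d:=\max_i|N[i]|$. The matrix $X_G$ agrees with $X$ on $G$ and vanishes elsewhere. A symmetric matrix $S$ is \emph{carried by} $G$ if $S=S_G$.

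We write $L_0=Q\Lambda Q^T$, where $Q\in\R^{n\times k_0}$ has orthonormal columns and $\Lambda$ is positive definite with smallest eigenvalue $\lambda$. We let
\[
\kappa:=\max_i\|Q_{i,:}\|_2^2,\qquad \Gamma:=\lambda/\kappa .
\]
We call a symmetric matrix \emph{moderate} if each of its rows has $\ell^1$-norm at most $\Gamma/(2048\,kd)$. For a fixed number of well-conditioned factors with loadings of order one, $\kappa$ is of order $1/n$ and $\Gamma$ is of order $n^2$.

\begin{thm}\label{thm:main}
Let $1\le k_0\le k$, and assume that $L_0$ and $G$ satisfy
\begin{equation}\label{eq:ass}
40\,kd\kappa\le 1 .
\end{equation}
\begin{enumerate}
\item[(i)] $L_0$ is a global minimizer of $\Phi$ on $\cL_k$ for every $S_0$ carried by $G$ if and only if
\[
\girth(G)\ge k+3 .
\]
If this fails, there is a matrix $S$ carried by $G$ such that, for $S_0=tS$, the distance from $L_0$ to the set of global minimizers tends to infinity with $t$.
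\item[(ii)] If $k>k_0$, the following are equivalent: (a) $\girth(G)\ge k-k_0+3$; (b) $L_0$ is a local minimizer for every $S_0$ carried by $G$; (c) $L_0$ is a global minimizer for every moderate $S_0$ carried by $G$.
\item[(iii)] Let $k=k_0$ and $S_0=S'+S''$, where $S'$ is carried by a subgraph of $G$ of girth at least $k+3$, and $S''$ is moderate and carried by $G$. Then $L_0$ is the unique global minimizer, and for all $L\in\cL_k$,
\begin{equation}\label{eq:growth}
\Phi(L)-\Phi(L_0)\ge\min\Big\{\frac{\|L-L_0\|_1}{11},\frac{\Gamma}{128}\Big\}.
\end{equation}
\end{enumerate}
\end{thm}

The threshold comes from the next result, which needs no assumption on degrees or on coherence.

\begin{thm}\label{thm:ineq}
Let $k\ge1$ and let $G$ be a graph. The inequality
\[
\sum_{(i,j)\in G}|Y_{ij}|\le\frac12\sum_{i,j=1}^n|Y_{ij}|
\]
holds for every $Y\in\cL_k$ if and only if $\girth(G)\ge k+3$.
\end{thm}

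Short cycles become harmless if one changes the loss, or if the outliers have favourable signs. We call a cycle in the support of $S_0$ \emph{frustrated} if $S_0$ is positive on an odd number of its edges.

\begin{prop}\label{prop:variants}
Let $1\le k_0\le k$, assume \eqref{eq:ass}, and let $S_0$ be carried by $G$.
\begin{enumerate}
\item[(i)] If $G$ has no loop and $w\ge d$, then $L_0$ minimizes $\Phi_w(L):=\Phi(L)+w\sum_i|\Sigma_{ii}-L_{ii}|$ on $\cL_k$. It is the only minimizer if $k=k_0$.
\item[(ii)] If $S_0$ has no frustrated cycle of length at most $2k+2$, then $L_0$ is a global minimizer of $\Phi$.
\item[(iii)] Let $p:=k-k_0\ge1$. Then $L_0$ is a local minimizer of $\Phi$ if $S_0$ has no frustrated cycle of length at most $2p+2$. It is not one if $S_0$ has a frustrated cycle of length at most $p+2$.
\end{enumerate}
\end{prop}

\begin{rem}[On the neural network parametrization]
In \cite{BHNR}, $M$ is the output of a network with parameters $\Theta$ whose last layer has a free bias. Hence $\Theta\mapsto M$ is continuous, onto, and open. So is $M\mapsto MM^T\in\cL_k$: if $M_jM_j^T\to MM^T$, every cluster point of $(M_j)$ equals $MO$ with $O$ orthogonal, so that $M_jO_j\to M$ for suitable orthogonal $O_j$. Thus $\Theta$ is a local or global minimizer exactly when the corresponding $L$ is one, and our results hold for every such architecture.
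\end{rem}

\begin{rem}[Smoothing and dense noise]
Both smoothings of the absolute value proposed in \cite{BHNR} satisfy $|t|\le\mu(t)\le|t|+\varepsilon$. In the setting of Theorem~\ref{thm:main}(iii), let $\hat L$ minimize the smoothed loss for a perturbed input $\Sigma+E$. Then $\Phi(\hat L)-\Phi(L_0)\le\delta:=2\|E\|_1+n^2\varepsilon$. If $\delta<\Gamma/128$, \eqref{eq:growth} gives $\|\hat L-L_0\|_1\le11\delta$, however large $S'$ is.
\end{rem}

\begin{rem}[The weight of the diagonal is critical]
For $-1<w<0$, the first example of the introduction shows that one large pair defeats $\Phi_w$. For $w\ge d$, no loopless pattern satisfying \eqref{eq:ass} does. Thus $w=0$, the choice made in \eqref{eq:pb}, is the smallest weight that tolerates an unbounded pair. The tie in that example also shows that uniqueness cannot be expected when $k>k_0$.
\end{rem}

\begin{rem}[What is not proved]
Our results describe minimizers. They do not say that a gradient method reaches a global one. Assumption \eqref{eq:ass} allows $d$ to grow linearly in $n$, but it is stronger by a factor of order $k$ than the condition known for the convex program \cite{HKZ}. Finally, while Theorem~\ref{thm:main} is exact for supports, we do not close the gap between $p+2$ and $2p+2$ for prescribed signs.
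\end{rem}

\section{Results for random data}\label{sec:models}

The statements of this section are consequences of Theorem~\ref{thm:main}; we report no experiments. We fix $k_0$ and $k$ and let $n\to\infty$. We take $L_0=M_0M_0^T$, where $M_0\in\R^{n\times k_0}$ has independent standard normal entries. With probability tending to one, $\lambda\ge n/2$ and all rows of $M_0$ have squared norm at most $4\log n$. On this event,
\begin{equation}\label{eq:gauss}
\kappa\le\frac{8\log n}{n},\qquad\Gamma\ge\frac{n^2}{16\log n}.
\end{equation}

\subsection{Application to the simulated data of \cite{BHNR}}

There, $S_0$ is a sum of positive semidefinite $2$-by-$2$ blocks with entries in $[-1,1]$, placed on distinct random pairs. Its rows have $\ell^1$-norm at most $2d$. If the fraction of selected pairs is $o(1/\log n)$, then $d=o(n/\log n)$ with high probability. By \eqref{eq:gauss}, assumption \eqref{eq:ass} holds and $S_0$ is moderate. Hence, for $k=k_0$, the matrix $L_0$ is with high probability the unique global minimizer.

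For $k>k_0$ and $S_0\neq0$, it is not even a local minimizer, because $S_0$ has a positive diagonal entry. This is the obstruction found in \cite{MF}, and it is consistent with the output rank $20$ reported in \cite{BHNR} for $k=20$ and $k_0=10$. Our constants do not cover the finite sizes tested there.

\subsection{Application to random pairs of arbitrary size}

Let $G$ contain each pair of distinct assets independently with probability $c/n$. Then $d=O(\log n)$ with high probability, so that \eqref{eq:ass} holds. The numbers of cycles of lengths $j=3,\dots,k+2$ converge to independent Poisson variables with means $c^j/(2j)$; see \cite[Chapter~4]{Bol}. The probability that $L_0$ is a global minimizer for all $S_0$ carried by $G$ therefore tends to
\[
\exp\Big(-\sum_{j=3}^{k+2}\frac{c^j}{2j}\Big).
\]
So \eqref{eq:pb} tolerates arbitrary values on about $n$ random pairs, and no more. By Proposition~\ref{prop:variants}(i), the reweighted loss tolerates them on $o(n^2/\log n)$ random pairs.

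\section{Proof of exact recovery}\label{sec:proof}

Throughout this section, we use the function
\[
f_G(X):=\sum_{(i,j)\notin G}|X_{ij}|-\sum_{(i,j)\in G}|X_{ij}| .
\]
The inequality of Theorem~\ref{thm:ineq} reads $f_G(Y)\ge0$. As in the null space arguments of compressed sensing, the triangle inequality gives
\begin{equation}\label{eq:nsp}
\|S-X\|_1-\|S\|_1\ge f_G(X)\qquad\text{for every $S$ carried by $G$.}
\end{equation}

We first prove Theorem~\ref{thm:ineq}. Lemma~\ref{lem:rows} turns a violation of the inequality into a violation in every row. Lemma~\ref{lem:fold} then excludes certain vectors from the kernel, and Lemmas~\ref{lem:subspace} and \ref{lem:rank} convert this into a lower bound on the rank. Next, Lemmas~\ref{lem:peel} and \ref{lem:reduce} show that a competitor of $L_0$ can only gain through a positive semidefinite matrix on a small principal block. Theorem~\ref{thm:main} follows from these two facts.

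Let $G$ be a loopless graph on a nonempty vertex set. We say that a positive semidefinite matrix $Y$ \emph{overloads} $G$ if
\begin{equation}\label{eq:over}
\sum_{j\sim i}|Y_{ij}|>\sum_{j\not\sim i}|Y_{ij}|\qquad\text{for every vertex }i.
\end{equation}
The right-hand sum includes $j=i$. \emph{Switching} means replacing $Y$ by $DYD$, with $D$ diagonal and $D_{ii}=\pm1$. It preserves \eqref{eq:over}, the rank, and positive semidefiniteness, and it can make $Y$ nonpositive on the edges of any given tree. Our first step is the optimization over the simplex of \cite{MS}.

\begin{lem}\label{lem:rows}
Let $G$ be loopless, and let $Y\succeq0$ satisfy $f_G(Y)<0$. There are a nonempty set $I$ and numbers $t_i>0$ such that the subgraph induced on $I$ is connected and is overloaded by $[t_it_jY_{ij}]_{i,j\in I}$.
\end{lem}
\begin{proof}
Let $Z_{ij}:=-|Y_{ij}|$ on $G$ and $Z_{ij}:=|Y_{ij}|$ elsewhere. Let $t$ minimize $t^TZt$ over the probability simplex. The uniform vector shows that the minimum is negative. By the optimality conditions, $(Zt)_i=t^TZt<0$ whenever $t_i>0$. This is \eqref{eq:over} for $[t_it_jY_{ij}]$ on the support of $t$. Passing to a connected component only removes terms from the right-hand side of \eqref{eq:over}.
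\end{proof}

For a vertex set $U$, let $\partial U$ be the set of vertices outside $U$ that have a neighbour in $U$. The next lemma truncates a kernel vector, in the spirit of discrete nodal domain arguments such as \cite{vdH}.

\begin{lem}\label{lem:fold}
Let $Y$ overload $G$. Let $U\ne\emptyset$, and assume that $Y_{ij}\le0$ on every edge with an endpoint in $U$. Then no $x\in\ker Y$ satisfies both $\|x\|_\infty\le1$ and $x=1$ on $\partial U$.
\end{lem}
\begin{proof}
Given such an $x$, let $z$ equal $1$ on $U$ and $x$ elsewhere. For $i\in U$, we have $z_j=1$ for all $j\sim i$, so that
\[
(Yz)_i\le-\sum_{j\sim i}|Y_{ij}|+\sum_{j\not\sim i}|Y_{ij}|<0 .
\]
The vector $u:=z-x$ is nonnegative and supported in $U$. It is nonzero because $Yu=Yz\ne0$. Hence $u^TYu=\sum_{i\in U}u_i(Yz)_i<0$, which contradicts $Y\succeq0$.
\end{proof}

To produce such kernel vectors, we work on two model trees: the path, and the \emph{tripod}, which consists of three nonempty paths, its legs, attached to a centre $o$. The \emph{inner} nodes of a tree $\cT$ are those that are not leaves. A vector $y\in\R^{\cT}$ is \emph{enclosing} if there is a nonempty set $B$ of inner nodes such that $y>0$ on all of $\partial B$, or $y<0$ on all of $\partial B$.

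\begin{lem}\label{lem:subspace}
There is a subspace $W\subset\R^{\cT}$ all of whose nonzero vectors are enclosing, of codimension at most $2$ if $\cT$ is a path, and at most $4$ if $\cT$ is a tripod.
\end{lem}
\begin{proof}
\textbf{Step 1.} For a path with nodes $1,2,\dots$, set $\theta_s:=1-1/s$ and define $W$ by $\sum_sy_s=\sum_s\theta_sy_s=0$. If $y\in W$ is not enclosing, any two nodes where $y$ has the same strict sign are adjacent; otherwise we could take for $B$ the nodes between them. If $y\ne0$, its positive and negative parts have the same nonzero mass, and $\theta$ has the same mean under both. But one of their supports lies entirely to the left of the other, and $\theta$ is strictly increasing. Hence $y=0$.

\textbf{Step 2.} For a tripod, let $(a,s)$ be the node of leg $a\in\mathbb Z/3\mathbb Z$ at distance $s\ge1$ from $o$. Set $\alpha_a:=\sum_sy_{a,s}$ and $\beta_a:=\sum_s\theta_sy_{a,s}$. We define $W$ by the four equations
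\begin{equation}\label{eq:tripod}
y_o=\beta_1+\beta_2+\beta_3,\qquad \alpha_a+\beta_{a-1}=0\quad(a\in\mathbb Z/3\mathbb Z).
\end{equation}
Suppose that $y\in W$ is not enclosing. Then it has two properties.
\begin{enumerate}
\item[(P1)] On the path formed by $o$ and one leg, two nodes of the same strict sign are adjacent.
\item[(P2)] Each strict sign is absent from at least one leg.
\end{enumerate}
Indeed, (P1) follows as in Step~1. If (P2) failed, three nodes of the same strict sign, one on each leg, would form the boundary of a set $B$ containing $o$.

If $y_o>0$, (P1) gives $y_{a,s}\le0$ for $s\ge2$. Since $\theta_1=0$, all $\beta_a$ are then nonpositive, contradicting \eqref{eq:tripod}. The same applies to $-y$. Hence $y_o=0$ and $\sum_a\beta_a=0$.

By (P2), $y\le0$ on some leg $b$ and $y\ge0$ on some leg $c$. If $b=c$, then $y$ vanishes on leg $b$. Otherwise, replacing $y$ by $-y$ if necessary, we may assume $c=b+1$. Then \eqref{eq:tripod} yields
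\[
\sum_s\frac{y_{b,s}}{s}=\alpha_b-\beta_b=-\beta_{b-1}-\beta_b=\beta_{b+1}\ge0,
\]
and again $y$ vanishes on leg $b$. So $\beta_b=0$ and $\beta_{b-1}=-\alpha_b=0$. It follows that all $\beta_a$, and then all $\alpha_a$, are zero. By (P1) and the argument of Step~1, $y$ vanishes on every leg.
\end{proof}

A \emph{chart} for $(G,Y)$ over a tree $\cT$ is a family of disjoint nonempty vertex sets $(V_t)_{t\in\cT}$ with the following property. If $t$ is an inner node, $i\in V_t$, and $j\sim i$, then $Y_{ij}\le0$, and $j\in V_{t'}$ for some $t'$ equal or adjacent to $t$. The sets need not cover all vertices.

\begin{lem}\label{lem:rank}
Let $Y$ overload $G$, and assume that there is a chart over a tree $\cT$ with $N$ nodes. Then $\rank Y\ge N-2$ if $\cT$ is a path, and $\rank Y\ge N-4$ if $\cT$ is a tripod.
\end{lem}
\begin{proof}
We use the lemma of Krein, Krasnosel'skii, and Milman \cite[Chapter~IV, Lemma~2.3]{Kato}, a consequence of the Borsuk--Ulam theorem: if $W$ and $R$ are subspaces of a finite-dimensional normed space and $\dim W>\dim R$, then some nonzero $y\in W$ is at distance $\|y\|$ from $R$.

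Write $Y_{ij}=\langle m_i,m_j\rangle$ with $m_i\in\R^{\rho}$ and $\rho=\rank Y$. Set $\bar m_t:=\sum_{i\in V_t}m_i$ and
\[
R:=\{(\langle\bar m_t,v\rangle)_{t\in\cT}:v\in\R^\rho\}.
\]
Let $W$ be given by Lemma~\ref{lem:subspace}, and suppose that $\rho<\dim W$. For the $\ell^1$-norm, we obtain a nonzero $y\in W$ at distance $\|y\|_1$ from $R$. By duality, there is $\xi\perp R$ with $\|\xi\|_\infty\le1$ and $\langle\xi,y\rangle=\|y\|_1$. Thus $\xi_t=\sign(y_t)$ wherever $y_t\ne0$.

Since $y$ is enclosing, after a change of sign we have $\xi=1$ on $\partial B$ for a nonempty set $B$ of inner nodes. Let $x_i:=\xi_t$ for $i\in V_t$, and $x_i:=0$ outside the chart. Then $\sum_ix_im_i=\sum_t\xi_t\bar m_t=0$, so that $x\in\ker Y$. The set $U:=\bigcup_{t\in B}V_t$ satisfies $\partial U\subset\bigcup_{t\in\partial B}V_t$, and hence $x=1$ on $\partial U$. This contradicts Lemma~\ref{lem:fold}.
\end{proof}

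\begin{proof}[Proof of Theorem~\ref{thm:ineq}]
\textbf{Step 1.} We show that the girth condition is necessary. For a loop at $i$, take $Y=e_ie_i^T$. For a cycle of length $\ell$ with $3\le\ell\le k+2$, let $A$ be its $\ell$-by-$\ell$ adjacency matrix with the sign of one edge reversed. The eigenvalues of $A$ are $\zeta+\zeta^{-1}$, where $\zeta^\ell=-1$. The largest is $2\cos(\pi/\ell)$, and it is double. Therefore
\begin{equation}\label{eq:cycle}
Y:=2\cos(\pi/\ell)\,\mathrm{Id}-A,
\end{equation}
extended by zeros, is positive semidefinite of rank $\ell-2\le k$. It satisfies $f_G(Y)\le2\ell\cos(\pi/\ell)-2\ell<0$.

\textbf{Step 2.} Conversely, let $\girth(G)\ge g:=k+3$, and suppose that $f_G(Y)<0$ for some $Y\in\cL_k$. By Lemma~\ref{lem:rows}, we may assume that $G$ is connected and that $Y$ overloads it.

If $k=1$ and $Y=mm^T$, then \eqref{eq:over} says that the neighbours of each vertex carry more than half of $\|m\|_1$. Two adjacent vertices then have a common neighbour, which is impossible. So let $k\ge2$, that is, $g\ge5$.

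If $G$ is a tree, we switch $Y$ to be nonpositive on its edges. Then $x=0$ contradicts Lemma~\ref{lem:fold}, with $U$ the set of all vertices. Hence $G$ has a cycle. Repeatedly deleting vertices of degree one leaves a connected subgraph of minimum degree at least two, the \emph{core}, and $G$ consists of the core and pendant trees.

\textbf{Step 3.} Suppose that the core is a cycle $v_1,\dots,v_\ell$, where $\ell\ge g$. Let $V_s$ consist of $v_s$ and its pendant trees. We switch $Y$ to be nonpositive on the tree obtained from $G$ by removing the edge $v_1v_\ell$. Then $(V_s)$ is a chart over a path. Lemma~\ref{lem:rank} gives $k\ge\ell-2\ge k+1$, a contradiction.

\textbf{Step 4.} Otherwise, some vertex $v$ of the core has at least three neighbours in the core. We split all neighbours of $v$ into three classes that each meet the core, class $1$ being a single vertex. We set
\[
r:=\lfloor(g-1)/2\rfloor\ge2,\qquad r_1:=g-1-r\le g/2,\qquad r_2:=r_3:=r .
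\]
Let $V_o:=\{v\}$. For $1\le s\le r_a$, let $V_{a,s}$ be the set of endpoints of the non-backtracking walks of length $s$ from $v$ whose first step goes to class $a$. These sets are nonempty, since a non-backtracking walk in the core can always be continued.

All these walks, together with the trivial one, have distinct endpoints. Indeed, the union of two distinct non-backtracking walks with the same ends contains a cycle. If both belong to class $1$, we discard their common first edge and find a cycle of length at most $2r_1-2<g$. In the other cases, we find a cycle of length at most $r_1+r<g$.

The walks thus form a subtree of $G$. It contains every edge at $v$, and every edge at a vertex of $V_{a,s}$ with $s<r_a$. After switching $Y$ to be nonpositive on this subtree, we have a chart over a tripod with $1+r_1+2r=g+r$ nodes. Lemma~\ref{lem:rank} gives $k\ge g+r-4\ge k+1$, a contradiction.
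\end{proof}

We return to the decomposition problem, where $G$ may have loops. For $J\subset\{1,\dots,n\}$, let $X^J$ agree with $X$ on $J\times J$ and vanish elsewhere. The next lemma uses an Auerbach basis, in the way well-conditioned bases are used for $\ell^1$ regression \cite{DDHKM}.

\begin{lem}\label{lem:peel}
Let $H$ be symmetric of rank at most $2k$. There is a set $J$ with $|J|\le8kd$ and
\[
f_G(H-H^J)\ge\tfrac12\|H-H^J\|_1 .
\]
\end{lem}
\begin{proof}
We start from $J=\{1,\dots,n\}$ and remove one index at a time. Suppose that $|J|>8kd$. By Auerbach's lemma, the row space of $H^J$ has a basis $(b_s)$ of at most $2k$ vectors of $\ell^1$-norm one, in which every vector $y$ of that space has coordinates bounded by $\|y\|_1$. With $\omega_j:=\sum_s|(b_s)_j|$, we get $|y_j|\le\omega_j\|y\|_1$ and $\sum_j\omega_j\le2k$. Since $\sum_{i\in J}\sum_{j\in N[i]}\omega_j\le2kd$, some $i\in J$ satisfies $\sum_{j\in N[i]}\omega_j\le1/4$.

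Let $y$ be row $i$ of $H^J$. The matrix $C:=H^J-H^{J\setminus\{i\}}$ has mass at most $\frac12\|y\|_1$ on $G$, and at least $\frac32\|y\|_1$ off $G$. Hence $f_G(C)\ge\frac12\|C\|_1$, and we remove $i$. The successive matrices $C$ have disjoint supports, so these inequalities add up.
\end{proof}

\begin{lem}\label{lem:reduce}
Assume \eqref{eq:ass}, and let $S_0$ be carried by $G$. For $L\in\cL_k$, let $H:=L-L_0$, let $J$ be given by Lemma~\ref{lem:peel}, and let $\eta:=\|H-H^J\|_1$. There is $Y=Y^J\in\cL_k$ such that $\|H^J-Y\|_1\le3\eta/8$ and
\begin{equation}\label{eq:reduce}
\Phi(L)-\Phi(L_0)\ge\frac{\eta}{8}+\|S_0-Y\|_1-\|S_0\|_1 .
\end{equation}
If $\eta\le\Gamma/8$, then moreover $\rank Y\le k-k_0$.
\end{lem}
\begin{proof}
\textbf{Step 1.} We treat separately the entries inside and outside $J\times J$. By \eqref{eq:nsp} and Lemma~\ref{lem:peel}, every matrix $Y$ satisfies
\begin{align}
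\Phi(L)-\Phi(L_0)&\ge\frac\eta2+\|S_0-H^J\|_1-\|S_0\|_1\nonumber\\
&\ge\frac\eta2-\|H^J-Y\|_1+\|S_0-Y\|_1-\|S_0\|_1 .\label{eq:split}
\end{align}
So \eqref{eq:reduce} follows from the bound on $\|H^J-Y\|_1$. If $J=\emptyset$, we take $Y=0$.

\textbf{Step 2.} Let $K$ be the complement of $J$. The subscripts $J$ and $K$ denote blocks, and we extend $J\times J$ blocks by zeros. Note that $\eta=2\|H_{JK}\|_1+\|H_{KK}\|_1$. As $|J|\kappa\le1/5$, we have $Q_K^TQ_K\succeq\frac45\mathrm{Id}$. We set
\[
F:=Q_K(Q_K^TQ_K)^{-1},\qquad A:=Q_JF^T,\qquad T:=\begin{pmatrix}\mathrm{Id}&-A\\0&F^T\end{pmatrix}.
\]
The rows of $F$ have Euclidean norm at most $\frac54\sqrt\kappa\le\sqrt{2\kappa}$. The entries of $A$ are thus bounded by $\frac54\kappa$, and its columns have $\ell^1$-norm at most $\frac14$. Since $F^TQ_K=\mathrm{Id}$, the two blocks of $TQ$ are $0$ and $\mathrm{Id}$. Therefore
\[
TLT^T=\begin{pmatrix}Y'&X\\X^T&C\end{pmatrix},\qquad
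\begin{aligned}
Y'&:=H_{JJ}-AH_{KJ}-H_{JK}A^T+AH_{KK}A^T,\\
X&:=(H_{JK}-AH_{KK})F,\\
C&:=\Lambda+F^TH_{KK}F .
\end{aligned}
\]
This matrix is positive semidefinite of rank at most $k$, and so is $Y'$. Furthermore,
\begin{equation}\label{eq:Yprime}
\|Y'-H_{JJ}\|_1\le\tfrac12\|H_{JK}\|_1+\tfrac1{16}\|H_{KK}\|_1\le\eta/4 .
\end{equation}
If $\eta>\Gamma/8$, we take $Y:=Y'$.

\textbf{Step 3.} Let $\eta\le\Gamma/8$. The operator norm of $F^TH_{KK}F$ is at most $2\kappa\eta\le\lambda/4$, so that $C\succeq\frac\lambda2\mathrm{Id}$. The Schur complement $Y:=Y'-XC^{-1}X^T$ is then positive semidefinite of rank at most $k-k_0$. The Euclidean norms of the rows of $X$ add up to at most
\[
\sqrt{2\kappa}\,\big(\|H_{JK}\|_1+\tfrac14\|H_{KK}\|_1\big)\le\sqrt{2\kappa}\,\eta/2 .
\]
Hence $\|XC^{-1}X^T\|_1\le\frac2\lambda\cdot\frac{\kappa\eta^2}{2}=\eta^2/\Gamma\le\eta/8$. Together with \eqref{eq:Yprime}, this gives $\|H^J-Y\|_1\le3\eta/8$.
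\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $L\in\cL_k$, we use $H$, $J$, $\eta$, and $Y$ from Lemma~\ref{lem:reduce}. If $S_0=S'+S''$ with $S''$ moderate, then $\|(S'')^J\|_1\le\Gamma/256$. As $Y=Y^J$, it follows from \eqref{eq:reduce} that
\begin{equation}\label{eq:far}
\eta>\frac\Gamma8\quad\Longrightarrow\quad\Phi(L)-\Phi(L_0)\ge\frac{\Gamma}{128}+\|S'-Y\|_1-\|S'\|_1 .
\end{equation}

(i) If $\girth(G)\ge k+3$, then \eqref{eq:reduce}, \eqref{eq:nsp}, and Theorem~\ref{thm:ineq} give $\Phi(L)\ge\Phi(L_0)$. Otherwise, Theorem~\ref{thm:ineq} provides $Z\in\cL_k$ with $f_G(Z)<0$. For $S_0=tZ_G$, we have
\[
\Phi(tZ)\le\Phi(L_0)+\|L_0\|_1+tf_G(Z).
\]
Since $\Phi$ is $1$-Lipschitz, every global minimizer is at distance at least $t|f_G(Z)|-\|L_0\|_1$ from $L_0$.

(ii) Assume (a). If $\eta\le\Gamma/8$, then $Y\in\cL_{k-k_0}$, and $\Phi(L)\ge\Phi(L_0)$ as in (i). Since $\eta\le\|L-L_0\|_1$, this proves (b). Adding \eqref{eq:far} with $S'=0$ proves (c).

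If (a) fails, take $Z\in\cL_{k-k_0}$ with $f_G(Z)<0$, scaled so that $S_0:=Z_G$ is moderate. For $0<t\le1$, the matrix $L_0+tZ$ lies in $\cL_k$, and $\Phi(L_0+tZ)-\Phi(L_0)=tf_G(Z)<0$. So (b) and (c) both fail.

(iii) If $\eta\le\Gamma/8$, then $Y=0$ and $\|H\|_1\le11\eta/8$. By \eqref{eq:reduce}, $\Phi(L)-\Phi(L_0)\ge\eta/8\ge\|H\|_1/11$. If $\eta>\Gamma/8$, we use \eqref{eq:far}. There, $\|S'-Y\|_1\ge\|S'\|_1$ by \eqref{eq:nsp} and Theorem~\ref{thm:ineq}, applied to the subgraph that carries $S'$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:variants}]
\textbf{Step 1.} For (i), we use the matrix $Y'\succeq0$ from the proof of Lemma~\ref{lem:reduce}, with $Y'=0$ if $J=\emptyset$. From $2|Y'_{ij}|\le Y'_{ii}+Y'_{jj}$, we get $f_G(Y')\ge-d\tr Y'$. The bounds on $A$ give $\tr Y'\le\sum_i|H_{ii}|+\frac54\kappa\eta$. Since $S_0$ has a zero diagonal, \eqref{eq:split}, \eqref{eq:Yprime}, and \eqref{eq:nsp} yield
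\[
\Phi_w(L)-\Phi_w(L_0)\ge\frac\eta4-d\tr Y'+w\sum_i|H_{ii}|\ge\Big(\frac14-\frac1{32}\Big)\eta .
\]
If $k=k_0$ and $\eta=0$, Lemma~\ref{lem:reduce} gives $Y=0$ and $H=0$.

\textbf{Step 2.} We claim that $\|S_0-Y\|_1\ge\|S_0\|_1$ for all $Y\in\cL_q$, provided that $S_0$ has no frustrated cycle of length at most $2q+2$. By Lemma~\ref{lem:reduce}, this implies (ii) and the first part of (iii).

Let $G':=\{(i,j):(S_0)_{ij}Y_{ij}>0\}$. Then $\|S_0-Y\|_1-\|S_0\|_1\ge f_{G'}(Y)$. The graph $G'$ has no loop, and $Y$ is positive on an even number of edges of each of its cycles of length at most $2q+2$. Switching preserves this parity. Suppose that $f_{G'}(Y)<0$. By Lemma~\ref{lem:rows}, we may assume that $G'$ is connected and overloaded by $Y$.

Let $V_s$ be the possibly empty set of vertices at distance $s$ from a fixed vertex. We switch $Y$ to be negative on a breadth-first search tree rooted at that vertex. Any other edge meeting $V_0\cup\dots\cup V_q$ closes a cycle of length at most $2q+2$ with this tree, so $Y$ is negative on it too. Write $Y_{ij}=\langle m_i,m_j\rangle$ with $m_i\in\R^q$. There is a nontrivial relation $\sum_{s=1}^{q+1}\xi_s\sum_{i\in V_s}m_i=0$, which we normalize so that $\xi_{s_*}=\|\xi\|_\infty=1$ for some $s_*$. Let $x$ equal $\xi_s$ on $V_s$ for $1\le s\le q+1$, and $0$ elsewhere. Then $x$ contradicts Lemma~\ref{lem:fold} with $U=V_0\cup\dots\cup V_{s_*-1}$.

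\textbf{Step 3.} Finally, suppose that $S_0$ has a frustrated cycle of length $\ell\le p+2$. For a loop at $i$, we have $\Phi(L_0+te_ie_i^T)<\Phi(L_0)$ for small $t>0$. If $\ell\ge3$, the matrix $Y\in\cL_p$ of \eqref{eq:cycle} is positive on exactly one edge, so it can be switched to have the signs of $S_0$ along the cycle. For small $t>0$, we then obtain $\Phi(L_0+tY)-\Phi(L_0)\le2\ell t\,(\cos(\pi/\ell)-1)<0$.
\end{proof}

\end{document}
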